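# An elementary proof of the likelihood guarantee for nonparametric estimation of continuous DPPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal point processes (DPPs) describe random configurations of points that repel each other. On a continuous domain, fitting one by nonparametric maximum likelihood means optimizing over operators. Fanuel and Bardenet showed that a sampled and penalized problem over matrices has almost the same optimal value. Their proof quotes a dimension-free Bernstein inequality for random operators, which in turn rests on Lieb's concavity theorem. In this paper, we give a short, self-contained proof of their theorem, with slightly better constants. It quotes no concentration result beyond Markov's inequality, and it needs neither Lieb's theorem, nor the Golden–Thompson inequality, nor a passage from matrices to operators. These tools are replaced by the inequality $0\le h''\le h'$ for a function of one real variable. The same argument recovers the accompanying guarantees for the Fredholm determinant and the correlation kernel.

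## 1 Introduction

Determinantal point processes go back to Macchi [1975] and are now common models of repulsion in spatial statistics and machine learning. For a continuous DPP, the unknown parameter is an operator, and the likelihood is normalized by a Fredholm determinant. Fanuel and Bardenet [2021] made nonparametric inference possible by working in a reproducing kernel Hilbert space (RKHS), estimating the determinant from $n$ random points, and penalizing the trace. Their main guarantee, Theorem 4 of their paper, compares the resulting finite problem with the maximum likelihood (MLE) problem over the RKHS.

The hard part of that guarantee is to control an empirical covariance operator in operator norm. The stated constants require the right variance and no dependence on the dimension. The original proof imports this control from the theory of matrix concentration.

In this paper, we prove the whole guarantee by calculus and the spectral theorem. Our main observation is that, along a positive direction of norm at most one, the trace of the exponential satisfies $0\le h''\le h'$. The upper bound takes a random summand out of the exponential, where it can be averaged. The lower bound puts the average back in. After $n$ such steps nothing random is left. The theorem then follows from Markov's inequality, the subadditivity of the log-determinant, and one chain of four inequalities.

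Section 1.1 fixes the notation. Section 2 recalls the estimator and reviews earlier work. Section 3 explains the replacement argument and applies it to the Fredholm determinant. Section 4 states the guarantees, and Section 5 discusses their scope. Complete proofs are in the Supplementary Material.

### 1.1 Notation and background

**Spaces.** Let $\mathcal X\subset\mathbb R^d$ be compact and let $\mu$ be a probability measure on it, for instance the uniform one. Let $\mathcal H$ be a real RKHS on $\mathcal X$ with continuous kernel $k_{\mathcal H}$, so that $\mathcal H$ is separable. We write $\phi(x)=k_{\mathcal H}(x,\cdot)$ and $\kappa^2=\sup_x k_{\mathcal H}(x,x)$.

**Operators.** For a separable real Hilbert space $\mathcal F$, the cone of self-adjoint, positive semi-definite, trace-class operators is $\mathcal S_+(\mathcal F)$. The operator norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_1$, and $v\otimes v$ is the map $u\mapsto\langle v,u\rangle v$. Matrices are in bold.

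**Restriction and covariance operators.** Let $S:\mathcal H\to L^2(\mu)$ send a function to itself. Given points $x'_1,\dots,x'_n$ drawn i.i.d. from $\mu$, let $S_ng=n^{-1/2}(g(x'_i))_{i\le n}$. Set

$$C=S^*S=\int\phi(x)\otimes\phi(x)\,\mathrm d\mu(x),\qquad C_n=S_n^*S_n=\frac1n\sum_{i=1}^n\phi(x'_i)\otimes\phi(x'_i).$$

We write $\ell=\|C\|=\lambda_{\max}(SS^*)$ and assume $\ell>0$. Note that $\ell\le\operatorname{Tr}C\le\kappa^2$.

**Fredholm determinants.** For $X\in\mathcal S_+(\mathcal F)$ with eigenvalues $\lambda_j(X)$, put

$$D(X)=\log\det(\mathbb I+X)=\sum_j\log(1+\lambda_j(X)).$$

Then $D(X)\le\operatorname{Tr}X$, and $D$ is nondecreasing for the order $\preceq$ by the min-max principle. We use two textbook identities [Simon, 2005, Chapter 3]. The determinant is multiplicative on operators of the form identity plus trace class. It also satisfies Sylvester's identity $\det(\mathbb I+MN)=\det(\mathbb I+NM)$ for Hilbert–Schmidt $M$ and $N$.

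## 2 Continuous DPPs and their estimation

**The MLE problem.** The data are finite subsets $\mathcal C_1,\dots,\mathcal C_s$ of $\mathcal X$, which we regard as fixed. The model is the L-ensemble with likelihood operator $SAS^*$, where $A\in\mathcal S_+(\mathcal H)$. Its negative log-likelihood and the sampled version of it are

$$f(A)=L(A)+D(SAS^*),\qquad f_n(A)=L(A)+D(S_nAS_n^*),$$

where

$$L(A)=-\frac1s\sum_{j=1}^s\log\det\big[\langle\phi(x),A\phi(y)\rangle\big]_{x,y\in\mathcal C_j}\in(-\infty,+\infty].$$

The MLE problem is

$$\min_{A\in\mathcal S_+(\mathcal H)}f(A).\tag{1}$$

**The finite problem.** List the data points and the $x'_i$ together as $z_1,\dots,z_m$. As in Fanuel and Bardenet [2021], their kernel matrix is assumed invertible. Write it as $\mathbf R^\top\mathbf R$, and define $V:\mathcal H\to\mathbb R^m$ by $Vg=(\mathbf R^\top)^{-1}(g(z_i))_{i\le m}$. Then $VV^*=\mathbf I_m$, and $\Pi=V^*V$ projects orthogonally onto the span of the $\phi(z_i)$. For $\lambda>0$, the finite problem is

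$$\min_{\mathbf B\succeq0}\ f_n(V^*\mathbf BV)+\lambda\operatorname{Tr}\mathbf B.\tag{2}$$

**Previous work on the guarantee.** Fanuel and Bardenet [2021] compare (1) and (2) by adapting an argument of Rudi et al. [2020]. We keep their reduction to a bound on $\|C_n-C\|$, and our two deterministic steps are condensed forms of theirs. For the bound itself they quote an operator Bernstein inequality [Rudi et al., 2015, Minsker, 2017]. Such inequalities are proved by the method of Tropp [2012], which uses the concavity theorem of Lieb [1973] and the operator monotonicity of the logarithm, and they are then extended to infinite dimension.

The most streamlined treatment we know is that of Martinez-Taboada and Ramdas [2026]. Their Corollary 5.3 implies our Proposition 2, so that statement is not new. We also borrow their use of the hyperbolic cosine in the final Markov step. Their proof of that corollary still relies on Lieb's theorem and on finite-rank approximation.

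**Previous work on avoiding Lieb's theorem.** Ahlswede and Winter [2002] and Oliveira [2010] use the Golden–Thompson inequality, and Mackey et al. [2014] use exchangeable pairs. Their exponential tail bounds have a prefactor that grows with the dimension or the sample size, so they do not directly give the constants needed here.

Both halves of our Lemma 1 are familiar. The lower bound is Klein's inequality, and the upper bound can be deduced from Golden–Thompson. Our estimate of $h''$ is an infinitesimal form of the mean value trace inequality of Mackey et al. [2014, Lemma 3.4]. Exchanging summands one at a time is Lindeberg's method. Tropp [2026] combines it with derivative bounds for the trace exponential to compare a random sum with a Gaussian matrix. What we contribute is to play the two halves of Lemma 1 against each other, so that each summand is exchanged for a *deterministic* operator. We are not aware of an earlier derivation of this kind.

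## 3 A sampling approximation by successive replacements

We first show how to remove one random summand from a trace exponential. Repeating the step controls the empirical covariance, and hence the Fredholm determinant.

**Replacing one summand.** For a self-adjoint trace-class operator $H$, let

$$\Psi(H)=\operatorname{Tr}(e^H-\mathbb I),$$

which is finite in any dimension.

**Lemma 1** (Increments of the trace exponential). *Let $H$ be self-adjoint and trace class on $\mathcal F$, and let $P\in\mathcal S_+(\mathcal F)$ satisfy $\|P\|\le1$. For every $t\in\mathbb R$,*

$$t\operatorname{Tr}(Pe^H)\ \le\ \Psi(H+tP)-\Psi(H)\ \le\ (e^t-1)\operatorname{Tr}(Pe^H).$$

Section A.1 proves this by differentiating twice. The point is that both bounds are multiples of the same *linear* function of $P$. Let $P\in\mathcal S_+(\mathcal F)$ be random, with $\operatorname{Tr}P\le1$ and mean $Q$. Apply the upper bound to $P$ with $t=\theta$, and then the lower bound to $Q$ with $t=e^\theta-1$. For every $\theta\in\mathbb R$, this gives

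$$\mathbb E\,\Psi(H+\theta P)\ \le\ \Psi(H)+(e^\theta-1)\operatorname{Tr}(Qe^H)\ \le\ \Psi\big(H+(e^\theta-1)Q\big).\tag{3}$$

Inequality (3) does the job usually given to Lieb's theorem. In Section A.2 we apply it $n$ times to obtain the following bound.

**Proposition 2** (Empirical covariance). *Let $v_1,\dots,v_n$ be i.i.d. in $\mathcal F$, with $\|v_i\|^2\le b$ and $Q=\mathbb E[v_1\otimes v_1]\neq0$. Let $\delta\in(0,1)$ and $\beta\ge\log\frac{2\operatorname{Tr}Q}{\delta\|Q\|}$. With probability at least $1-\delta$,*

$$\Big\|\frac1n\sum_{i=1}^nv_i\otimes v_i-Q\Big\|\le\frac{b\beta}{3n}+\sqrt{\frac{2b\|Q\|\beta}{n}}.$$

**From the covariance to the Fredholm determinant.** For $\delta\in(0,1)$, define

$$\bar c_n=\frac{\kappa^2\beta}{3n}+\sqrt{\frac{2\kappa^2\ell\beta}{n}},\qquad\beta=\log\frac{2\kappa^2}{\ell\delta}.\tag{4}$$

The constant $c_n$ of Fanuel and Bardenet [2021] is the same expression with the first term multiplied by four. Hence $\bar c_n\le c_n$.

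**Theorem 3** (Uniform approximation of the Fredholm determinant). *Let $\delta\in(0,1)$. With probability at least $1-\delta$, all $A\in\mathcal S_+(\mathcal H)$ simultaneously satisfy*

$$\big|D(S_nAS_n^*)-D(SAS^*)\big|\le\log\det(\mathbb I+\bar c_nA)\le\bar c_n\operatorname{Tr}A.\tag{5}$$

The proof is in Section B.1. We make three comments. First, this contains Theorem 1 of Fanuel and Bardenet [2021]. Second, any proof of (5) must control the operator norm. Indeed, taking $A=t\,v\otimes v$ and letting $t\to0$ gives back $\|C_n-C\|\le\bar c_n$. Third, the easier Hilbert–Schmidt norm would not suffice. If $k_{\mathcal H}(x,x)=\kappa^2$ for all $x$, then $\mathbb E\|C_n-C\|_{HS}^2\ge\kappa^2(\kappa^2-\ell)/n$, which is far larger than $c_n^2$ when $\ell\beta\ll\kappa^2$ and $n$ is large.

## 4 Theoretical guarantees

We can now state the main theorem and its companions. Each has the same number as its counterpart in Fanuel and Bardenet [2021].

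**Guarantees for the likelihood.** As in the original statement, we assume that (1) and (2) have global minimizers.

**Theorem 4** (The finite problem approximates the MLE objective). *Let $A_\star$ solve (1) and let $\mathbf B_\star$ solve (2). Let $\delta\in(0,1)$ and $\lambda\ge2\bar c_n$. With probability at least $1-\delta$,*

$$\big|f(A_\star)-f_n(V^*\mathbf B_\star V)\big|\le\tfrac32\lambda\operatorname{Tr}A_\star.$$

The original theorem has the same conclusion, with probability $1-2\delta$ and under the stronger condition $\lambda\ge2c_n$. It therefore follows from Theorem 4. The proof, in Section B.2, also bounds the exact likelihood of the estimator.

**Corollary 5** (Near-optimality of the finite-rank estimator). *Under the same assumptions and on the same event,*

$$0\le f(V^*\mathbf B_\star V)-f(A_\star)\le\tfrac32\lambda\operatorname{Tr}A_\star.$$

The original constant is $3$. The gain comes from avoiding a triangle inequality.

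**Guarantee for the correlation kernel.** The remaining statistical result of Fanuel and Bardenet [2021] is not needed for Theorem 4, but it also follows from Proposition 2. Fix $\gamma>0$ and a finite-rank operator $A=W^*W$, with $W:\mathcal H\to\mathbb R^m$ and $SAS^*\ne0$. Let $C_p$ be the empirical covariance of $p$ new points $x''_i$ drawn i.i.d. from $\mu$. The correlation kernel and its estimate are

$$\mathsf K=SAS^*(SAS^*+\gamma\mathbb I)^{-1},\qquad\hat{\mathsf K}=SW^*(WC_pW^*+\gamma\mathbf I_m)^{-1}WS^*.$$

**Theorem 6** (Multiplicative error for the correlation kernel). *Let $\delta,\epsilon\in(0,1)$ and suppose that*

$$p\ge\frac{8\kappa^2\|A\|}{\gamma\epsilon^2}\log\frac{4\operatorname{Tr}\mathsf K}{\delta\|\mathsf K\|}.$$

*Then $\frac1{1+\epsilon}\mathsf K\preceq\hat{\mathsf K}\preceq\frac1{1-\epsilon}\mathsf K$ with probability at least $1-\delta$.*

See Section B.3 for the proof.

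## 5 Discussion

The only noncommutative estimate in our probabilistic argument is a bound on one second derivative, computed in an eigenbasis. That computation is the same in finite and infinite dimension, which is why no approximation step appears.

We note two limitations. First, Lemma 1 uses the positivity of the summands. It gives the variance proxy $b\|Q\|$, which is the one appearing in $c_n$, rather than the centered variance of a general Bernstein inequality. Second, like the original theorem, ours concerns a global minimizer of the nonconvex problem (2). We do not revisit the fixed point algorithm that Fanuel and Bardenet [2021] propose for that problem.

---

# Supplementary Material

**Roadmap.** Section A proves Lemma 1 and Proposition 2. Section B deduces the other results. The complete proof of the main theorem consists of Sections A.1, A.2, B.1 and B.2.

## A Technical results

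### A.1 Proof of Lemma 1

Write $M=H+tP$ and

$$h(t)=\Psi(M)=\sum_{k\ge1}\frac{\operatorname{Tr}(M^k)}{k!}.$$

The polynomial $t\mapsto\operatorname{Tr}(M^k)$ is bounded in modulus by $(\|H\|_1+|t|\,\|P\|_1)^k$, also for complex $t$. The series therefore converges locally uniformly on $\mathbb C$ and can be differentiated term by term. By cyclicity of the trace,

$$h'(t)=\operatorname{Tr}(Pe^M),\qquad h''(t)=\sum_{k,l\ge0}\frac{\operatorname{Tr}(PM^kPM^l)}{(k+l+1)!}.$$

Fix a real $t$ and an orthonormal eigenbasis of $M$, with eigenvalues $a_i$. Let $P_{ij}=P_{ji}$ be the entries of $P$ in this basis. Then $\operatorname{Tr}(PM^kPM^l)=\sum_{i,j}P_{ij}^2a_i^ka_j^l$. The $a_i$ are bounded and $\sum_{i,j}P_{ij}^2<\infty$, so we may sum over $k$ and $l$ first:

$$h''(t)=\sum_{i,j}P_{ij}^2\,\frac{e^{a_i}-e^{a_j}}{a_i-a_j},$$

where the quotient means $e^{a_i}$ if $a_i=a_j$. This quotient is the average of the exponential between $a_i$ and $a_j$. It is positive and, by convexity, at most $(e^{a_i}+e^{a_j})/2$. Since $P^2\preceq P$, we get

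$$0\le h''(t)\le\sum_{i,j}P_{ij}^2e^{a_i}=\operatorname{Tr}(P^2e^M)\le\operatorname{Tr}(Pe^M)=h'(t).$$

Thus $h'(t)$ is nondecreasing and $e^{-t}h'(t)$ is nonincreasing. This gives $h'(0)\le h'(u)\le e^uh'(0)$ for $u\ge0$, and the reverse inequalities for $u\le0$. Integrating from $0$ to $t$ yields, for either sign of $t$,

$$t\,h'(0)\le h(t)-h(0)\le(e^t-1)\,h'(0).\qquad\square$$

### A.2 Proof of Proposition 2

Dividing the $v_i$ by $\sqrt b$, we may assume $b=1$. Set

$$P_i=v_i\otimes v_i,\qquad Z=\sum_{i=1}^n(P_i-Q),\qquad q=\|Q\|,\qquad r=\frac{\operatorname{Tr}Q}{q}\ge1.$$

The random operators below are bounded in trace norm, so all expectations are finite.

**Replacement.** Let $\theta\in\mathbb R$ and $g(\theta)=e^\theta-1-\theta$. In $\theta Z=\sum_i\theta P_i-n\theta Q$, replace $\theta P_1,\dots,\theta P_n$ one after another by $(e^\theta-1)Q$. At each step, the sum $H$ of the other terms is independent of the term being replaced. By (3), applied conditionally on $H$, the expectation of $\Psi$ does not decrease. Hence

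$$\mathbb E\,\Psi(\theta Z)\le\Psi\big(ng(\theta)Q\big)\le r\big(e^{nqg(\theta)}-1\big).\tag{6}$$

For the last step, sum the convexity bound $e^{ax}-1\le\frac xq(e^{aq}-1)$ over the eigenvalues $x\in[0,q]$ of $Q$, with $a=ng(\theta)$.

**Markov's inequality.** Let $\theta>0$. Keeping only the largest term in the nonnegative sum $\operatorname{Tr}(\cosh(\theta Z)-\mathbb I)$ gives

$$\tfrac12e^{\theta\|Z\|}\le\cosh(\theta\|Z\|)\le1+\tfrac12\big(\Psi(\theta Z)+\Psi(-\theta Z)\big).$$

Since $g(-\theta)\le g(\theta)$ and $r\ge1$, inequality (6) implies $\mathbb E\,e^{\theta\|Z\|}\le2re^{nqg(\theta)}$. By Markov's inequality,

$$\|Z\|\le\frac{nq\,g(\theta)+\beta}{\theta}\tag{7}$$

outside an event of probability at most $2re^{-\beta}\le\delta$.

Now put $w=\sqrt{2\beta/(nq)}$ and choose $\theta\in(0,3)$ by $1/\theta=1/w+1/3$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,

$$g(\theta)\le\frac{\theta^2}{2(1-\theta/3)}=\frac{\theta w}{2}.$$

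The right-hand side of (7) is then at most $nqw/2+\beta/w+\beta/3=\sqrt{2nq\beta}+\beta/3$. Dividing by $n$ finishes the proof. $\square$

## B Deferred proofs

### B.1 Proof of Theorem 3

Apply Proposition 2 to $v_i=\phi(x'_i)$, with $b=\kappa^2$ and $Q=C$. The value of $\beta$ in (4) is admissible because $\operatorname{Tr}C\le\kappa^2$. So $\|C_n-C\|\le\bar c_n$ with probability at least $1-\delta$. We work on this event, which does not depend on $A$.

The function $D$ is subadditive. Indeed, for $X,Y\in\mathcal S_+(\mathcal H)$, factor $\mathbb I+X+Y=(\mathbb I+X)(\mathbb I+(\mathbb I+X)^{-1}Y)$. Sylvester's identity and monotonicity then give

$$D(X+Y)=D(X)+D\big(Y^{1/2}(\mathbb I+X)^{-1}Y^{1/2}\big)\le D(X)+D(Y).$$

Take $X=A^{1/2}CA^{1/2}$ and $X_n=A^{1/2}C_nA^{1/2}$. By Sylvester's identity, $D(X)=D(SAS^*)$ and $D(X_n)=D(S_nAS_n^*)$. On our event, $X_n\preceq X+\bar c_nA$ and $X\preceq X_n+\bar c_nA$. Monotonicity and subadditivity yield

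$$|D(X_n)-D(X)|\le D(\bar c_nA)\le\bar c_n\operatorname{Tr}A.\qquad\square$$

### B.2 Proof of Theorem 4 and Corollary 5

Write $\hat A=V^*\mathbf B_\star V$, $\hat\tau=\operatorname{Tr}\hat A=\operatorname{Tr}\mathbf B_\star$ and $\tau=\operatorname{Tr}A_\star$. The value $f(A_\star)$ is finite, since invertibility of the kernel matrix gives $f(\Pi)<\infty$.

The function $f_n$ depends on $A$ only through the numbers $\langle\phi(z_i),A\phi(z_j)\rangle$, so $f_n(\Pi A_\star\Pi)=f_n(A_\star)$. Also $\operatorname{Tr}(VA_\star V^*)=\operatorname{Tr}(\Pi A_\star)\le\tau$. The matrix $VA_\star V^*$ is therefore feasible for (2), with objective at most $f_n(A_\star)+\lambda\tau$.

On the event of Theorem 3, we have the chain

$$f(A_\star)+\tfrac\lambda2\hat\tau\ \le\ f(\hat A)+\tfrac\lambda2\hat\tau\ \le\ f_n(\hat A)+\lambda\hat\tau\ \le\ f_n(A_\star)+\lambda\tau\ \le\ f(A_\star)+\tfrac32\lambda\tau.$$

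The first inequality is the optimality of $A_\star$, and the third is that of $\mathbf B_\star$. The second and fourth follow from (5) and $\bar c_n\le\lambda/2$. In particular, every member of the chain is finite.

Comparing the two ends gives $\hat\tau\le3\tau$. Comparing the middle member with the ends then gives

$$-\tfrac32\lambda\tau\le-\tfrac\lambda2\hat\tau\le f_n(\hat A)-f(A_\star)\le\tfrac32\lambda\tau,$$

which is Theorem 4. Comparing the second member with the ends gives Corollary 5. $\square$

### B.3 Proof of Theorem 6

We use the same normalization as Fanuel and Bardenet [2021]. Let

$$\mathbf G=WCW^*+\gamma\mathbf I_m,\qquad\mathbf G_p=WC_pW^*+\gamma\mathbf I_m,\qquad N=\mathbf G^{-1/2}WS^*.$$

The identity $\mathbf GWS^*=WS^*(SAS^*+\gamma\mathbb I)$ shows that $\mathsf K=SW^*\mathbf G^{-1}WS^*=N^*N$.

The vectors $v_i=\mathbf G^{-1/2}W\phi(x''_i)$ satisfy $\|v_i\|^2\le b$, where $b=\kappa^2\|A\|/\gamma$. Their second moment is $Q=NN^*$, so $\operatorname{Tr}Q=\operatorname{Tr}\mathsf K$ and $\|Q\|=\|\mathsf K\|\le1$. Take $\beta=\log\frac{4\operatorname{Tr}\mathsf K}{\delta\|\mathsf K\|}$, so that $b\beta/p\le\epsilon^2/8$ by assumption. By Proposition 2, with probability at least $1-\delta$,

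$$\big\|\mathbf G^{-1/2}(\mathbf G_p-\mathbf G)\mathbf G^{-1/2}\big\|\le\frac{\epsilon^2}{24}+\frac\epsilon2\le\epsilon.$$

Hence $(1-\epsilon)\mathbf G\preceq\mathbf G_p\preceq(1+\epsilon)\mathbf G$. Invert these inequalities, then multiply by $SW^*$ on the left and by $WS^*$ on the right. $\square$
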